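# Private Stochastic Convex Optimization: Optimal Memory for Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-time private algorithm of Arora, Marinov and Ullah stores a secret set of $n$ bits so that no sample is used twice. We show that $\Theta(\log(1/\delta))$ bits are necessary and sufficient for one-pass noisy SGD to attain their rate with $(\epsilon,\delta)$-private noisy gradients, for $\delta\le n^{-2}$. We construct a permutation sampler with a logarithmic secret state and a fixed public table. Observed through any adaptive local randomizers with a small constant privacy parameter, it is statistically indistinguishable from a uniform shuffle. A variant needs no table and runs in polylogarithmic space. For a general local parameter $\epsilon_0$, the memory needed for amplification by shuffling is $e^{\epsilon_0}$ up to logarithmic factors.

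## 1 Introduction

Private learning algorithms often rely on two secrets. One is the noise added to each update, which can be erased as soon as it is used. The other is the order in which the data are read. An algorithm that reads each record at most once cannot simply erase this second secret, because it must know which records remain. We ask how much of it has to be kept.

The question arises in stochastic convex optimization, where we are given $n$ i.i.d. samples from $\mathcal D$ and wish to solve
$$\min_{w\in\mathcal W}F(w)=\mathbb E_{z\sim\mathcal D}[f(w,z)].$$
Arora, Marinov and Ullah (2020) treat non-smooth losses in the regime $\epsilon\lesssim1/\sqrt n$. Their algorithm draws indices at random, stores the set $F_t$ of indices seen so far, and computes a gradient only at a new index. For normalized problems in dimension $d$, its excess risk is
$$O\left(\frac1{\sqrt n}+\frac{\sqrt d\,\log(1/\delta)}{n\epsilon}\right).\tag{1}$$
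Avoiding repeats makes every gradient unbiased for the population risk. It also leaves each record with a local privacy guarantee if the order is exposed. The price is $n$ bits of secret memory.

This price appears unavoidable. Generating a nearly uniform permutation takes linear memory, and every low-memory permutation is predictable to an observer who sees the indices (Menuhin and Naor, 2025). We show that an observer who sees them only through private randomizers is far weaker, even with unlimited computation. For $\delta\le n^{-2}$, our results are as follows.

- **Construction.** A sampler with $O(\log(1/\delta))$ bits of state never repeats an index and inherits the privacy of a uniform shuffle (Theorem 3). Noisy SGD with this sampler attains (1) (Theorem 9).
- **Lower bound.** With at most $\frac18\log_2(1/\delta)-2$ bits, the excess risk is $\Omega(\min\{1,\sqrt{d/(n\epsilon+\log(1/\delta))}\})$ (Theorem 11). Up to logarithms, this is what a sampler with no memory achieves.
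- **Weaker noise.** For $\epsilon_0$-locally private randomizers, $O(e^{\epsilon_0}\log n\log(1/\delta))$ bits suffice and $\Omega(e^{\epsilon_0})$ bits are necessary (Theorems 3 and 12).

The optimal construction consults a public, read-only table of size $\mathrm{poly}(n/\delta)$, and the lower bounds allow any such table. Theorem 13 removes the table at the cost of a factor $\log^2n$ in the state.

## 2 Notation and Preliminaries

The set $\mathcal W\subset\mathbb R^d$ is closed and convex, with Euclidean diameter $D$ and projection $\mathcal P$. Each $f(\cdot,z)$ is convex, with subgradients of norm at most $L$. Logarithms are natural unless marked, and $C,c$ denote positive universal constants. In the upper bounds $n$ is a power of two, which can be arranged by discarding at most half of the samples.

### 2.1 Samplers and noisy SGD

**Definition.** An *$s$-bit sampler* of length $T$ produces indices $y_t\in[n]$ and states $u_t$ from a set of size at most $2^s$. The state $u_0$ is fixed. Given the past, $(y_t,u_t)$ is drawn from a law that depends only on $t$ and $u_{t-1}$. The sampler is *non-repeating* if $y_1,\dots,y_T$ are almost surely distinct.

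The transition laws are fixed and public. Fresh coins are free, but any coin needed later must be stored in the state.

Given a sampler, *noisy SGD* starts at a fixed $w_1\in\mathcal W$ and computes
$$o_t=\nabla f(w_t,z_{y_t})+\xi_t,\qquad w_{t+1}=\mathcal P(w_t-\eta o_t),\qquad \xi_t\sim\mathcal N(0,\sigma^2I).$$
Its *transcript* is $(o_1,\dots,o_T)$, which determines all the iterates.

### 2.2 Differential privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr(\mathcal A(S)\in E)\le e^\epsilon\Pr(\mathcal A(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record. A randomizer is *$\epsilon_0$-locally private* if it is $(\epsilon_0,0)$-DP on a single record.

**Theorem 1** (Erlingsson et al., 2019). *Let $n\ge1000$, $\epsilon_0<1/2$ and $\delta<1/100$. Apply adaptively chosen $\epsilon_0$-locally private randomizers to $n$ records in uniformly random order. The transcript is $(12\epsilon_0\sqrt{\log(1/\delta)/n},\delta)$-DP.*

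### 2.3 Local protocols

An *$\epsilon_0$-local protocol* draws $o_t\sim R_t(\cdot\mid o_{<t},y_t)$ for $t\in[n]$, in standard Borel spaces, where
$$R_t(\cdot\mid o_{<t},i)\le e^{\epsilon_0}R_t(\cdot\mid o_{<t},j)\qquad\text{for all }i,j\in[n].$$
Locally private randomizers applied to any fixed dataset form such a protocol. Put $\gamma=e^{\epsilon_0}$ and $\beta=\gamma-1$.

Let $Q$ be the law of the transcript when the indices are i.i.d. uniform. Let $a_{ti}$ be the density of $R_t(\cdot\mid o_{<t},i)$ with respect to $\frac1n\sum_jR_t(\cdot\mid o_{<t},j)$, evaluated at $o_t$. Put $b_{ti}=a_{ti}-1$. Then
$$a_{ti}\le\gamma a_{tj},\qquad\sum_ib_{ti}=0,\qquad|b_{ti}|\le\beta,\qquad\mathbb E_Q[b_{ti}\mid o_{<t}]=0.\tag{2}$$
If the indices follow a permutation $\pi$, the transcript has density $a(\pi)=\prod_ta_{t\pi(t)}$ with respect to $Q$. Under a uniform shuffle its density is $p(a)=\mathbb E_\pi a(\pi)$. We use the notation $p$ for the normalized permanent of any square matrix.

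## 3 Related Work

Optimal rates for private stochastic convex optimization are due to Bassily et al. (2019), and Feldman, Koren and Talwar (2020) attain them in linear time for smooth losses. Our subject is the sampler, on which there are three relevant lines of work.

**Amplification without replacement.** Erlingsson et al. (2019) and Feldman, McMillan and Talwar (2021) analyze uniform shuffling. Random check-ins (Balle et al., 2020) and random allocation (Feldman and Shenfeld, 2025) also limit how often a record is used. In a full pass of these schemes, the set of records used by the midpoint has linear entropy. Chua et al. (2024) note that practical loaders use small buffers and are not covered by the uniform analysis. We know of no earlier non-repeating sampler with polylogarithmic memory and unconditional amplification of order $\sqrt n$. Like the algorithm of Arora et al., ours needs random access to the data.

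**Low-memory permutations.** Menuhin and Naor (2025) study essentially our sampler model with fully visible indices. They show that an observer can guess $\Omega(n/s)$ of the outputs of an $s$-bit sampler in expectation. Cryptographic permutations need little memory but give only computational guarantees. Kaplan, Naor and Reingold (2009) construct almost $k$-wise independent permutations, which we use in Section 7.

**Permanents and soft covering.** Lemma 4 is a non-asymptotic form of the expansion that McCullagh (2014) uses for doubly stochastic matrices. Han and Niles-Weed (2024) bound the distance between permutation mixtures and product laws for a fixed channel. Our channels are adaptive. Lemma 8 is a soft-covering argument in the sense of Wyner (1975), and the two-run calculation in Lemma 7 is familiar from random tree codes. Appendix B follows the principle that bounded independence plus noise fools products (Haramaty, Lee and Viola, 2018).

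## 4 Algorithm and Utility Analysis

Let $n=2^h$, and arrange the dyadic intervals of the time axis $[n]$ in a binary tree. The sampler keeps a key $\kappa\in[K]$ and one digit in $[M]$ for each internal node that contains the current time.

For each internal node $v$ at depth $j$ and each tuple $(\kappa,x_0,\dots,x_j)$, the public table holds a permutation $\tau[v;\kappa,x_0,\dots,x_j]$ of the interval $v$. A *random table* has independent uniform entries.

> **Algorithm 1: Tree sampler**
>
> 1. Draw $\kappa$ uniformly from $[K]$.
> 2. For $t=1,\dots,n$:
>    - Let $v_0\supset\dots\supset v_{h-1}$ be the internal nodes containing $t$.
>    - For each $j$ with $t=\min v_j$, overwrite $x_j$ with a uniform element of $[M]$.
>    - Output $y_t=\tau[v_0;\kappa,x_0]\circ\tau[v_1;\kappa,x_0,x_1]\circ\dots\circ\tau[v_{h-1};\kappa,x_0,\dots,x_{h-1}](t)$.

The sampler draws $n-1$ digits in all but holds only $h$ at a time. The forgotten digits are what prevent the transcript from revealing the remembered ones.

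**Proposition 2.** *For every table, Algorithm 1 is non-repeating and has $KM^h$ states. With any non-repeating sampler of length $T$ and $\eta=D/\sqrt{T(L^2+d\sigma^2)}$, the average iterate $\hat w$ of noisy SGD satisfies*
$$\mathbb EF(\hat w)-\min F\le D(L+\sigma\sqrt d)/\sqrt T.$$

*Proof.* The permutation used at a node does not change while $t$ is in that node. Each level therefore defines a permutation of $[n]$, and $t\mapsto y_t$ is their composition.

Distinct indices chosen independently of the data give i.i.d. records $z_{y_t}$. Thus $o_t$ is conditionally unbiased for a subgradient of $F$ at $w_t$, with second moment at most $L^2+d\sigma^2$. Telescoping $\|w_t-w^*\|^2$ bounds the excess risk by $D^2/(2\eta T)+\eta(L^2+d\sigma^2)/2$. ∎

## 5 Privacy Proof

We show that the whole transcript is close to that of a uniform shuffle. Every privacy theorem for shuffling then transfers to Algorithm 1.

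**Theorem 3.** *Let $\delta\in(0,1/2)$. There are $M$ and $K$ such that, with probability at least $1-e^{-n}$, a random table has the following property. For all $\epsilon_0$-local protocols simultaneously, the transcript under Algorithm 1 is within total variation $\delta$ of the transcript under a uniform shuffle. The number of bits of state is*

*(a) $O(\log(n/\delta))$, with $M=64$, if $\epsilon_0\le1/500$;*

*(b) $O\big(\log n\,(e^{\epsilon_0}\log n+\log(1/\delta))\big)$ for every $\epsilon_0$.*

In particular, the dataset and the randomizers may be chosen with knowledge of the table. We prove (a) here and (b) in Appendix A.

To spend only a constant number of bits per level, we need a bound on permanents that does not grow with the size of the matrix. For an $m\times m$ matrix $b$, write
$$p(1+b)=\sum_{j=0}^mU_j(b),\qquad U_j(b)=\sum_{|J|=j}\mathbb E_\pi\prod_{t\in J}b_{t\pi(t)},$$
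where $1$ is the all-ones matrix.

**Lemma 4.** *Let $\beta,\rho\ge0$. Suppose that, in absolute value, the entries of $b$ are at most $\beta$, its row and column sums are at most $\beta\rho\sqrt m$, and its total sum is at most $\beta\rho^2m$. Then for $1\le j\le m$,*
$$|U_j(b)|\le\big(18\beta(1+\rho^2/j)\big)^j.$$

*Proof.* We have
$$j!^2\binom mjU_j=\sum_{t_1,\dots,t_j\text{ distinct}}\ \sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{r=1}^jb_{t_ri_r}.\tag{3}$$
The indicator that the $t_r$ are distinct equals
$$\det[\mathbf 1\{t_r=t_{r'}\}]=\sum_{\phi\in S_j}\operatorname{sgn}(\phi)\,\mathbf 1\{t\text{ is constant on the cycles of }\phi\}.$$
Expand the indicator for the $i_r$ in the same way, with a permutation $\psi$.

Fix $\phi$ and $\psi$, and first sum over the indices at their fixed points. A position fixed by exactly one of them yields a row or column sum. A position fixed by both yields the total sum. Every remaining index ranges over $m$ values. The term for $(\phi,\psi)$ is therefore at most $\beta^jW(\phi)W(\psi)$ in absolute value, where $W$ has a factor $\rho\sqrt m$ for each fixed point and a factor $m$ for each longer cycle.

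By the exponential formula, $\sum_\phi W(\phi)/j!$ is the coefficient of $x^j$ in $\exp(\rho\sqrt m\,x+m\sum_{r\ge2}x^r/r)$. For $0<x\le1/2$, this coefficient is at most $x^{-j}\exp(\rho\sqrt m\,x+mx^2)$. Choose $x=j/(2\sqrt{m(j+\rho^2)})$, so that the exponent is at most $3j/4$. Since $\binom mj\ge(m/j)^j$,
$$|U_j|\le\beta^je^{3j/2}x^{-2j}(j/m)^j=\big(4e^{3/2}\beta(1+\rho^2/j)\big)^j.$$
Finally, $4e^{3/2}<18$. ∎

**Lemma 5.** *Let $a$ be a positive $m\times m$ matrix in which any two entries of the same row have ratio at most $e^{1/100}$. Then $p(a)\le2\prod_t\big(\frac1m\sum_ia_{ti}\big)$.*

*Proof.* By Sinkhorn's theorem (1964), $a_{ti}=x_t\,c_{ti}\,x_i'$, where all factors are positive and every row and column of $c$ has mean one. Scaling preserves cross ratios, so
$$e^{-1/50}c_{tj}c_{t'i}\le c_{ti}c_{t'j}\le e^{1/50}c_{tj}c_{t'i}.$$
Averaging over $t'$ and $j$ gives $|c_{ti}-1|\le e^{1/50}-1<1/36$. Lemma 4 with $\rho=0$ now gives $p(c)\le2$. Hence $p(a)\le2\prod_tx_t\prod_ix_i'$.

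By the weighted AM–GM inequality, $\frac1m\sum_ia_{ti}\ge x_t\prod_i(x_i')^{c_{ti}/m}$. Multiplying over $t$ finishes the proof. ∎

For a partition $\mathcal I$ of $[n]$ into intervals, let $p_{\mathcal I}(\pi)$ be the average of $a(\pi')$ over all $\pi'$ with $\pi'(I)=\pi(I)$ for every $I\in\mathcal I$. This is the density of the transcript given the set of indices read in each interval. The next lemma shows that each interval reveals only a bounded amount about these sets, however long it is.

**Lemma 6.** *If $\epsilon_0\le1/500$ and $\mathcal I$ has $r$ intervals, then $\mathbb E_Q\mathbb E_\pi\,p_{\mathcal I}(\pi)^2\le2\cdot5^r$.*

*Proof.* Put $c_{Ii}=|I|^{-1}\sum_{t\in I}b_{ti}$, and let $I(t)$ be the interval containing $t$. Apply Lemma 5 to each block $I\times\pi(I)$ and use $1+x\le e^x$. This gives
$$p_{\mathcal I}(\pi)\le2^r\exp\Big(\sum_tc_{I(t),\pi(t)}\Big).$$
Square this inequality and average over $\pi$. The right side becomes $4^r$ times the normalized permanent of the matrix $(e^{2c_{I(t),i}})_{t,i}$. Its row ratios are at most $e^{4\beta}\le e^{1/100}$, so Lemma 5 applies again. Using $\sum_ic_{Ii}=0$ and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
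$$\mathbb E_\pi p_{\mathcal I}(\pi)^2\le2\cdot4^r\prod_{I\in\mathcal I}\exp\Big(\frac4n\sum_iY_{Ii}^2\Big),\qquad Y_{Ii}=\frac1{\sqrt{|I|}}\sum_{t\in I}b_{ti}.$$

Under $Q$, condition on the transcript before $I$. By (2) and Hoeffding's lemma, $\mathbb Ee^{xY_{Ii}}\le e^{x^2\beta^2/2}$ for all real $x$. Averaging over $x\sim\mathcal N(0,8)$ gives $\mathbb Ee^{4Y_{Ii}^2}\le(1-8\beta^2)^{-1/2}\le5/4$. By Jensen's inequality, the factor for $I$ has conditional expectation at most $5/4$. Integrating the intervals from last to first proves the claim. ∎

Now consider a random table with a single key. Let $X(a)$ be the average of $a(\pi)$ over the digits, where $\pi$ is the order that Algorithm 1 produces. Thus $X$ is the density of the transcript for that table.

Run the sampler twice on this table with independent digits, obtaining $\pi$ and $\pi'$. Call an internal node *shared* if the two digits agree there and at all its ancestors. Leaves are never shared. The maximal unshared nodes form an interval partition $\mathcal I$.

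**Lemma 7.** *Given $\mathcal I$, the permutation $\pi$ is uniform. Given $\mathcal I$ and $\pi$, the permutation $\pi'$ is uniform subject to $\pi'(I)=\pi(I)$ for all $I\in\mathcal I$. Moreover, $\Pr(|\mathcal I|=r)\le(4/M)^{r-1}$.*

*Proof.* Fix both sets of digits. At shared nodes the runs use the same table entries. At all other internal nodes they use different, hence independent, entries. So $\pi=\omega\circ\phi$ and $\pi'=\omega\circ\phi'$, where $\omega$ is the composition of the shared entries, and $\phi,\phi'$ are uniform among the permutations preserving each $I\in\mathcal I$. The three factors are independent. If the root is shared, then $\omega$ is uniform. Otherwise $\mathcal I=\{[n]\}$. The first two claims follow.

A partition with $r$ intervals corresponds to a rooted subtree of $r-1$ shared nodes. There are at most $4^{r-1}$ such subtrees, and each occurs with probability at most $M^{-(r-1)}$. ∎

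In particular, $\mathbb E_{\rm table}X(a)=p(a)$. The key allows one table to serve all protocols. We take the union bound over matrices, which are far fewer than adaptive protocols.

**Lemma 8.** *Let $\theta\in(0,1)$ and $B\ge1$. Suppose that $\mathbb E_Q\mathbb E_{\rm table}(X-B)_+\le\theta$ for every $\epsilon_0$-local protocol. If*
$$K\ge(B/\theta)^2\big(n^2\log(2+2n\epsilon_0/\theta)+n\big),$$
*then with probability at least $1-e^{-n}$ a random table has the property in Theorem 3, with distance $3\theta$.*

*Proof.* With $K$ keys, the density of the transcript is $\bar X=\frac1K\sum_\kappa X_\kappa$, where the $X_\kappa$ are independent copies of $X$. For any positive matrix $a$, define $\varphi(a)=\mathbb E_{\rm table}\min\{X(a),B\}\le p(a)$.

For $a$ with entries in $[1/\gamma,\gamma]$, let $\hat a$ be obtained by rounding each entry down to an integer power of $e^{\theta/n}$. There are at most $(2+2n\epsilon_0/\theta)^{n^2}$ rounded matrices. For each, Hoeffding's inequality gives $\bar X(\hat a)\ge\varphi(\hat a)-\theta$ except with probability $e^{-2K\theta^2/B^2}$. So with probability at least $1-e^{-n}$, this holds for all of them.

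Fix such a table. Since $\hat a(\pi)\le a(\pi)\le e^\theta\hat a(\pi)$ for every $\pi$, we have $\bar X(a)\ge e^{-\theta}\varphi(a)-\theta$ for every $a$. For any protocol, the hypothesis gives $\mathbb E_Q\varphi\ge1-\theta$. The total variation distance is therefore
$$\mathbb E_Q(p-\bar X)_+\le\mathbb E_Q[p-e^{-\theta}\varphi]+\theta\le1-e^{-\theta}(1-\theta)+\theta\le3\theta.\qquad∎$$

*Proof of Theorem 3(a).* By Lemmas 6 and 7 with $M=64$,
$$\mathbb E_Q\mathbb E_{\rm table}X^2=\mathbb E_{\mathcal I}\mathbb E_Q\mathbb E_\pi\,p_{\mathcal I}(\pi)^2\le\sum_{r\ge1}2\cdot5^r\,16^{-(r-1)}<15.$$
Since $(X-B)_+\le X^2/(4B)$, Lemma 8 applies with $\theta=\delta/3$ and $B=4/\theta$. Then $K=\mathrm{poly}(n/\delta)$, and the state has $6\log_2n+\lceil\log_2K\rceil$ bits. ∎

We can now state the guarantee for optimization.

**Theorem 9.** *Let $n\ge1024$, $0<\epsilon\le1/\sqrt n$ and $0<\delta\le n^{-2}$. There is a non-repeating $O(\log(1/\delta))$-bit sampler for which noisy SGD with $T=n$ and $\sigma=CL\log(1/\delta)/(\epsilon\sqrt n)$ has an $(\epsilon,\delta)$-DP transcript and satisfies*
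$$\mathbb EF(\hat w)-\min F\le\frac{LD}{\sqrt n}+\frac{CLD\sqrt d\,\log(1/\delta)}{n\epsilon}.$$

*Proof.* Proposition 2 gives the risk bound. For privacy, put $\epsilon_0=\frac{\epsilon}{500}\sqrt{n/\log(1/\delta)}\le\frac1{500}$.

For $\|g\|\le L$, let $r_g$ be the density of $\mathcal N(g,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$. Clamp $r_g$ to $[e^{-\epsilon_0/4},e^{\epsilon_0/4}]$ and renormalize. The resulting densities lie in $[e^{-\epsilon_0/2},e^{\epsilon_0/2}]$, so they define an $\epsilon_0$-locally private randomizer. For large $C$, its total variation distance from $\mathcal N(g,\sigma^2I)$ is at most
$$\Pr_{\mathcal N(g,\sigma^2I)}(r_g>e^{\epsilon_0/4})+\Pr_{\mathcal N(0,\sigma^2I)}(r_g<e^{-\epsilon_0/4})\le2e^{-\epsilon_0^2\sigma^2/(128L^2)}\le\frac\delta{10n}.$$

Apply Theorem 3(a) with $\delta/10$. On every dataset, the transcript is within $\delta/5$ of the transcript of the clamped randomizers under a uniform shuffle. The latter is $(\epsilon,\delta/10)$-DP by Theorem 1. The total additive term is at most $\delta/10+(1+e^\epsilon)\delta/5\le\delta$. ∎

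**Remark.** In the algorithm of Arora et al., the fresh indices form a prefix of a uniform permutation, independent of the times of the noise-only steps. A step is noise-only with probability $|F_t|/n$. At the noise level of Theorem 9, their set $F_t$ can therefore be replaced by a counter and Algorithm 1.

## 6 Lower Bounds

Both lower bounds use the fact that the state must separate the past from the future.

**Lemma 10.** *For a non-repeating sampler there are sets $A_t(u)\subseteq[n]$ such that, almost surely, $A_t(u_t)$ increases with $t$, contains $y_1,\dots,y_t$, and contains no later index.*

*Proof.* Let $A_t(u)$ consist of the indices output by time $t$ on some positive-probability run with $u_t=u$. The first $t$ steps of any such run can be joined to any possible continuation from $u$, and the joined run has positive probability. This gives monotonicity. It also shows that no continuation outputs an element of $A_t(u)$. ∎

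**Theorem 11.** *Let $n\ge16$, $\epsilon\le1$, $0<\delta\le n^{-2}$ and $s\le\frac18\log_2(1/\delta)-2$. Let $f(w,z)=\langle w,z\rangle$ for $\|z\|\le L$, and let $\mathcal W$ be the centered ball of diameter $D$. Suppose that noisy SGD with a non-repeating $s$-bit sampler, of any length $T$, has an $(\epsilon,\delta)$-DP transcript. Then*
$$TL^2/\sigma^2\le\max\{16n\epsilon,\tfrac12\log(1/\delta)\}.$$
*Consequently, for every estimator $\hat w$ computed from the transcript, some distribution has*
$$\mathbb EF(\hat w)-\min F\ge\frac{LD}{52}\min\left\{1,\sqrt{\frac d{n\epsilon+\log(1/\delta)}}\right\}.$$

*Proof.* Put $\lambda=\log(1/\delta)$ and $\ell=\lceil\sigma^2\lambda/(2L^2)\rceil$. If $\ell>T$, the first claim is immediate, so assume $\ell\le T$.

Suppose that a fixed set $G\subseteq[n]$ contains all the indices of a fixed window of $\ell$ steps with probability $q$. Let $E$ be the event that the first coordinates of the outputs in this window sum to at least $\ell L$. If every record is $-Le_1$, then $\Pr(E)\le e^{-2\ell L^2/\sigma^2}\le\delta$. If the records in $G$ are changed to $Le_1$, then $\Pr(E)\ge q/2$. Group privacy gives
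$$q/2\le e^{|G|\epsilon}(|G|+1)\delta.\tag{4}$$

If $\ell=1$, let $G$ consist of the most likely value of $y_1$. Then (4) gives $1/(2n)\le2e/n^2$, which is false. Hence $\ell\ge2$, and so $\ell\le\sigma^2\lambda/L^2$.

Now take $\lfloor T/\ell\rfloor\ge T/(2\ell)$ consecutive windows. By Lemma 10, the sets
$$G_j=A_{j\ell}(u_{j\ell})\setminus A_{(j-1)\ell}(u_{(j-1)\ell})$$
are disjoint, and $G_j$ contains the indices of window $j$. Some $j$ has $\mathbb E|G_j|\le2n\ell/T$. For this $j$, we have $|G_j|\le4n\ell/T$ with probability at least $1/2$. Since $G_j$ takes at most $4^s$ values, there is a fixed $G$ with $|G|\le4n\ell/T$ and $q\ge2^{-2s-1}$.

As $(|G|+1)\delta\le2\sqrt\delta$, inequality (4) yields $e^{|G|\epsilon}\ge2^{-2s-3}\delta^{-1/2}\ge\delta^{-1/4}$. Therefore
$$\frac\lambda4\le\frac{4n\epsilon\ell}T\le\frac{4n\epsilon\sigma^2\lambda}{TL^2},$$
which proves the first claim.

For the second claim, let $\mathcal D$ be the point mass at $\alpha v$, where $v$ is uniform in $\{\pm1\}^d$ and $\alpha=\min\{L/\sqrt d,\sigma/\sqrt T\}$. Let $\bar v$ be the posterior mean of $v$ given the transcript. For each coordinate,
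$$\mathbb E\bar v_j^2\le\mathbb E|\bar v_j|\le\mathrm{TV}\big(\mathcal N(1,1),\mathcal N(-1,1)\big)<0.7.$$
The excess risk, averaged over $v$, is at least $\frac{D\alpha}2(\sqrt d-\mathbb E\|\bar v\|)\ge D\alpha\sqrt d/13$. Substituting the first claim finishes the proof. ∎

Theorems 9 and 11 show that the memory needed to attain (1) is $\Theta(\log(1/\delta))$, provided that $n\epsilon\ge C\log^2(1/\delta)$ and the rate (1) is below a small constant. At $\epsilon=n^{-1/2}$, the rates on the two sides of the threshold are $\sqrt d/n^{1/4}$ and $\sqrt d/n^{1/2}$, up to factors of $\log(1/\delta)$.

We next show that the factor $e^{\epsilon_0}$ in Theorem 3(b) is needed. Consider randomized response on $[k]$, which reports the record with probability $1/2$ and a uniform symbol otherwise. It has $e^{\epsilon_0}=k+1$. For $k\le cn/\log(1/\delta)$, a uniform shuffle gives $\epsilon=O(\sqrt{k\log(1/\delta)/n})$ (Feldman, McMillan and Talwar, 2021).

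**Theorem 12.** *Let $s\ge1$ be an integer. If this randomizer, with a non-repeating $s$-bit sampler of length $n$, has an $(\epsilon,\delta)$-DP transcript, then*
$$\epsilon+\delta(1+\log k)\ge\frac12\log\frac k{16s}.$$

*Proof.* Let the dataset $S$ be uniform in $[k]^n$. The transcript $O$ is then uniform as well. Divide time into windows of length $s$, the last possibly shorter. Let $V$ list the states at the interior boundaries, so that $H(V)\le n\log2$.

Since the sampler has length $n$, Lemma 10 gives $A_t(u_t)=\{y_1,\dots,y_t\}$. Thus $V$ determines the set of indices in each window. Given $S$ and $V$, a truthful report has at most $s$ possible values. Hence $H(o_t\mid S,V)\le\log2+\frac12\log s+\frac12\log k$, and
$$I(S;O)\ge n\log k-H(V)-\sum_tH(o_t\mid S,V)\ge\frac n2\log\frac k{16s}.$$

We bound the information from above in the manner of McGregor et al. (2010). By independence, $I(S;O)\le\sum_iI(z_i;O\mid z_{-i})$. Fix $z_{-i}$, and let $r$ be the density of the law of $(z_i,O)$ with respect to the product of its marginals. Then $r\le k$, and privacy gives $\mathbb E(r-e^\epsilon)_+\le\delta$ under the product law. Since
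$$r\log r\le\epsilon r+(1+\log k)(r-e^\epsilon)_+,$$
each summand is at most $\epsilon+\delta(1+\log k)$. ∎

## 7 Other Approaches

The table in Algorithm 1 can be replaced by a fresh, almost $O(\log(n/\delta))$-wise independent permutation at each node. Appendix B proves the following.

**Theorem 13.** *There is a universal $c_0>0$ and, for each $\delta\in(0,1/2)$, an explicit non-repeating sampler of length $n$ with these properties. It uses no table, keeps $O(\log^2n\,\log(n/\delta))$ bits, and takes $\mathrm{polylog}(n/\delta)$ time and space per index. For every $c_0$-local protocol, its transcript is within total variation $\delta$ of that of a uniform shuffle.*

Theorem 9 holds for this sampler too, with the larger state and a larger constant $C$.

At the other extreme, one can split the data into fixed groups of size $\lceil2/\epsilon\rceil$ and draw one record from each. This needs no memory, and it is private by subsampling when $\sigma=CL\sqrt{\log(1/\delta)}$. Proposition 2 gives excess risk $O(LD\sqrt{d\log(1/\delta)/(n\epsilon)})$. So Theorem 11 is tight up to logarithmic factors.

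Our lower bounds concern non-repeating samplers and released transcripts. They do not restrict sampling with replacement, or methods that keep their iterates hidden.

## 8 Conclusion

The $n$ secret bits that one-pass private SGD spends on avoiding repeats can be reduced to $\Theta(\log(1/\delta))$. Below that threshold, memory gives essentially no advantage over a memoryless sampler. It remains open whether the optimal state size can be reached without a public table, and which logarithmic factors in Theorem 3(b) are necessary.

## A Proof of Theorem 3(b)

**Two estimates.** A uniform balanced vector $x\in\{\pm1\}^m$ can be generated from a uniform perfect matching with an independent orientation for each pair. Conditioning on the matching gives
$$\mathbb Ee^{\langle x,g\rangle}\le e^{\|g\|^2}\qquad\text{for all }g\in\mathbb R^m.\tag{5}$$

We also use a standard consequence of Bregman's theorem (see Soules, 2003). If a nonnegative $m\times m$ matrix $a$ has row means one and entries at most $\gamma$, then
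$$p(a)\le(e^2m)^\gamma.\tag{6}$$
To see this, put $r=\max\{1,\lfloor m/\gamma\rfloor\}\ge m/(2\gamma)$. Each row of $(r/m)a$ is a convex combination of $0/1$ vectors with $r$ ones. Bregman (1973) bounds the permanent of a matrix with such $0/1$ rows by $(r!)^{m/r}$. Multilinearity, together with $r!\le e\sqrt r(r/e)^r$ and $m!\ge(m/e)^m$, gives $p(a)\le(e\sqrt r)^{m/r}$. This implies (6).

**One split.** Consider an $\epsilon_0$-local protocol on $m\le n$ uniformly shuffled indices. Let $A$ be the set read in the first half, let $x$ be its $\pm1$ indicator, and let $p_A$ be the density of the transcript given $A$. We claim that for $\theta'\in(0,1)$,
$$\Pr\Big(\log(p_A/p)>C\big(\gamma\log n+\log(1/\theta')\big)\Big)\le2\theta'.\tag{7}$$

Write $a_t$ for row $t$ of $a$, and define
$$\Lambda_t=\prod_{j\le t}\big(1\pm\langle x,a_j\rangle/m\big),$$
with the plus sign in the first half and the minus sign in the second. Let $\tilde P$ be the law of $A$ and the transcript that has density $\Lambda_m$ with respect to $\mathrm{Unif}\otimes Q$. It corresponds to sampling with replacement from $A$ and then from its complement. Applying (6) to the two blocks, after normalizing their rows, gives
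$$p_A\le(e^2n)^{2\gamma}\Lambda_m.\tag{8}$$

Let $\Sigma_t=\frac1m\mathbb E_Q[a_ta_t^\top\mid o_{<t}]$ and $\chi_t=x^\top\Sigma_tx/m$. The matrix $\Sigma_t$ is positive semidefinite and doubly stochastic, with trace at most $\gamma$. For a standard Gaussian vector $g$, inequality (5) gives
$$\mathbb E_xe^{m\chi_t/8}=\mathbb E_g\mathbb E_xe^{\langle x,\Sigma_t^{1/2}g\rangle/2}\le\det(I-\Sigma_t/2)^{-1/2}\le e^{\gamma/2}.$$
Hence $\mathbb E_{\tilde P}[e^{m\chi_t/8}/\Lambda_{t-1}]\le e^{\gamma/2}$. Also, under $\tilde P$ the ratio $\Lambda_t/\Lambda_{t-1}$ has mean $1+\chi_t$ given $A$ and $o_{<t}$. Hence $\mathbb E_{\tilde P}[\Lambda_t\exp(-\sum_{j\le t}\chi_j)]\le1$.

By Markov's inequality, outside an event of $\tilde P$-probability $2me^{-\lambda}$, every $t$ satisfies
$$m\chi_t/8\le\log\Lambda_{t-1}+\gamma/2+\lambda,\qquad\log\Lambda_t\le\sum_{j\le t}\chi_j+\lambda.$$
Then $V_t=\sum_{j\le t}\chi_j+\gamma/2+2\lambda$ obeys $V_t\le(1+8/m)V_{t-1}$, so $\log\Lambda_m\le e^8(\gamma/2+2\lambda)$.

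Take $\lambda=2\gamma\log(e^2n)+\log(2n/\theta')$. By (8), the exceptional event has true probability at most $\theta'$. Finally, $\Pr(p<\theta')=\mathbb E_Q[p\,\mathbf 1\{p<\theta'\}]\le\theta'$. Together with (8), these bounds prove (7).

**The tree.** Put $\theta=\delta/3$. Draw a random single-key table, run the sampler to obtain $\pi$, and generate the transcript $o$. In this experiment,
$$\Pr(X>B)=\mathbb E_Q\mathbb E_{\rm table}[X\,\mathbf 1\{X>B\}]\ge\mathbb E_Q\mathbb E_{\rm table}(X-B)_+.$$

Let $p_v$ be the normalized permanent of the block $v\times\pi(v)$ of $a$. For a node with children $v',v''$, put $r_v=p_{v'}p_{v''}/p_v$. This ratio is unchanged by rescaling rows. So (7) applies to $r_v$ after conditioning on $\pi$ outside $v$ and on the transcript before $v$. Take $\theta'=\theta/(4n)$. For a suitable $M$ with $\log M=O(\gamma\log n+\log(1/\delta))$, every $r_v$ is at most $M/8$, except with probability $\theta/2$.

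The ratios telescope: $p_{\mathcal I}(\pi)=p\prod_{v\text{ shared}}r_v$. On the good event, Lemma 7 and (6) therefore give
$$\mathbb E[X\mid\pi,o]=\mathbb E_{\mathcal I}\,p_{\mathcal I}(\pi)\le p\sum_{r\ge1}2^{-(r-1)}\le2(e^2n)^\gamma.$$
Thus $\Pr(X>B)\le\theta$ for $B=4(e^2n)^\gamma/\theta$. Lemma 8 now applies with $\log K=O(\gamma\log n+\log(1/\delta))$, and the state bound follows from Proposition 2. ∎

## B Proof of Theorem 13

Kaplan, Naor and Reingold (2009) give the following family of permutations of a set whose size $m$ is a power of two. The images of any $k'$ distinct points are within total variation $\zeta$ of a uniform tuple of distinct points. A member is specified by a seed of $O(k'\log m+\log(1/\zeta))$ bits, and is evaluated in time polynomial in that quantity.

Take $k=\lceil C\log(n/\delta)\rceil$, $k'=8k$ and $\zeta=n^{-C'k}$, with $C'$ a large constant. In Algorithm 1, replace the table entry at each node by a member of this family, drawn afresh on entering the node. At nodes of size at most $16k$, store a uniform permutation instead. The sampler is non-repeating, and the resource bounds follow.

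**Reduction to one node.** Start with uniform permutations at all nodes, and replace them one at a time from the root downward. When a node $v$ of size $m$ is replaced, the orders within its two halves are still uniform. Condition on the permutations outside its subtree and on the transcript before $v$. The later transcript is then a fixed randomized function of the transcript in $v$.

It therefore suffices to compare two laws for the set $A$ in the one-split experiment of Appendix A. Under these laws, the expectations of any monomial of degree at most $8k$ in $x$ differ by at most $m^{8k}\zeta$.

**A polynomial approximation.** Let $b'$ be the block of $b$ with rows in the first half and columns in $A$. Let $b''$ be the complementary block. Then $p_A=p(1+b')\,p(1+b'')$. Define
$$q_A=\Big(\sum_{j\le k}U_j(b')\Big)\Big(\sum_{j\le k}U_j(b'')\Big).$$
By (3), $q_A$ is a polynomial in $x$ of degree at most $2k$, whose coefficients have absolute sum $n^{O(k)}$. For large $C'$, its expectations under the two laws differ by at most $2^{-k}$.

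Apart from the term $1$, each term of $q_A$ is a multiple of a product of martingale differences at distinct times. Hence $\mathbb E_Qq_A=1=\mathbb E_Qp_A$ for every $A$, and
$$\mathbb E_Q|p_A-q_A|=2\,\mathbb E_Q(q_A-p_A)_+.\tag{9}$$

**Moments.** Let $\rho$ be the least number for which both blocks satisfy the hypotheses of Lemma 4, with $\beta=e^{c_0}-1$. Let the transcript have law $Q$, and let $A$ be independent of it with either law. We claim that, for a universal $C_1\ge1$,
$$\mathbb E\rho^{8k}\le n(C_1k)^{4k}.\tag{10}$$
Bound the maximum defining $\rho^{8k}$ by a sum of $O(n)$ terms. For uniform $A$, each term has expectation at most $(Ck)^{4k}$:

- A row sum is $\pm\langle x,b_t\rangle/2$, which is sub-Gaussian at scale $\beta\sqrt m$ by (5).
- A column sum over either half is sub-Gaussian at the same scale by (2). We include all columns for both halves, so these terms do not depend on $A$.
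- A total sum is $\pm\langle x,g\rangle/2$, where $g$ is the vector of column sums over that half. By (5), its conditional moment of order $4k$ is at most $(Ck)^{2k}\|g\|^{4k}$. By the column bound and Jensen's inequality, $\mathbb E\|g\|^{4k}\le(Ck\beta^2m^2)^{2k}$.

Each normalized term is a polynomial in $x$ of degree at most $8k$, whose coefficients have absolute sum $n^{O(k)}$. So (10) holds for the other law too.

**The error.** Put $C_2=3C_1^2$, and choose $c_0$ so that $18\beta(1+C_2)^2\le1/2$. Since $(1+\rho^2/j)^j$ increases with $j$, Lemma 4 bounds each factor of $q_A$ by $2(1+\rho^2/k)^k$ in absolute value.

If $\rho^2\le C_2k$, each omitted tail $\sum_{j>k}|U_j|$ is at most $(2+2C_2)^{-k}$. In this case $|p_A-q_A|\le5\cdot2^{-k}$.

If $\rho^2>C_2k$, we use $p_A\ge0$ to obtain
$$(q_A-p_A)_+\le4(2\rho^2/k)^{2k}\le4(4/C_2^2)^k(\rho^2/k)^{4k}.$$
By (10), this case contributes at most $4n2^{-k}$ in expectation.

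By (9), $\mathbb E|p_A-q_A|=O(n2^{-k})$ under both laws. Each replacement therefore changes the transcript by $O(n2^{-k})$ in total variation. There are $n-1$ replacements, so the total change is at most $\delta$ when $C$ is large enough. ∎
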